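\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\eps}{\epsilon}
\newcommand{\lead}[2]{\medskip\noindent\textbf{(#1)~\textit{#2}.}}

\title{The Picard Rate versus the Halpern Limit: An Asymptotically Sharp Trade-off for Deterministic Fixed-Point Methods in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern's iteration converges to the fixed point of a nonexpansive mapping that is nearest to the initial point. The Banach--Picard iteration converges at the rate $\rho^k$ on a $\rho$-contraction, and recent parameter-free Halpern methods attain this rate up to a constant. We show that, in an infinite-dimensional Hilbert space, no deterministic method based on evaluations of the mapping has both properties, even if it is designed for a single value of $\rho$. If a method always converges to the nearest fixed point, then on some $\rho$-contraction its error divided by $\rho^k$ tends to infinity. We also quantify the conflict. Among methods with relative error at most $C\rho^k$ on $\rho$-contractions, where $C>1$, the best worst-case relative distance from the limit to the nearest fixed point lies between $1/(C+3\sqrt{C}+2)$ and $1/(C-1)$. The upper bound comes from a Halpern iteration that stores its past evaluations and needs no knowledge of $\rho$ beyond an arbitrarily small positive lower bound. When $C$ is replaced by a sequence increasing to infinity, however slowly, this iteration reaches the nearest fixed point exactly in the limit.
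\end{abstract}

\section{Introduction}
Let $T$ be a nonexpansive mapping of a real Hilbert space $\Hil$ with a nonempty fixed-point set $\Fix(T)$. Halpern's iteration \cite{halpern}, anchored at the initial point, is
\begin{equation}\label{HP}
x^k:=\lambda_kx^0+(1-\lambda_k)T(x^{k-1}),\qquad k\ge1. \tag{HP}
\end{equation}
With $\lambda_k=1/(k+1)$ it converges strongly to the projection $\xd$ of $x^0$ onto $\Fix(T)$ \cite{wittmann}. For this reason it is used to compute best approximations and minimum-norm solutions. On a $\rho$-contraction, however, it is much slower than the Banach--Picard iteration ($\lambda_k=0$), whose error is at most $\rho^k$ times the initial one. Adaptive rules for $\lambda_k$ aim to combine the merits of the two schemes.

\lead{a}{Motivation and research question}
Tran-Dinh, Pham, and Ha \cite[Algorithm~1]{source} gave a rule that does not use $\rho$. After one probing evaluation, it guarantees $\nr{x^k-\xs}\le C\rho^k\nr{x^0-\xs}$ on a $\rho$-contraction with fixed point $\xs$, where $C=(1+\rho)(1-\rho+2\rho^2)/(1-\rho)^3$. They motivate the use of \eqref{HP} by its strong convergence when $T$ is only nonexpansive, but their guarantee for this rule does not cover that case. We ask whether such a guarantee can be completed, by any method and with any constant.
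\begin{center}
\textit{\textbf{Can one method converge at the Picard rate on contractions\\ and to the Halpern limit on all nonexpansive mappings?}}
\end{center}

\lead{b}{Problem statement}
Fix $x^0\in\Hil$, and let $\Nc$ be the class of nonexpansive mappings $T:\Hil\to\Hil$ with $\Fix(T)\neq\emptyset$. A \emph{deterministic method} queries $T$ at points $y^0,y^1,\dots$ and produces iterates $x^1,x^2,\dots$. Both $x^k$ and $y^k$ are arbitrary functions of the first $k$ answers $T(y^0),\dots,T(y^{k-1})$. Thus $k$ counts evaluations, and there is no restriction on memory or on the location of the queries. We consider two guarantees.
\begin{itemize}
\item The method has \emph{rate $(C,\rho)$} if $\nr{x^k-\xs}\le C\rho^k\nr{x^0-\xs}$ for all $k\geq0$ and every $\rho$-contraction.
\item The method has \emph{selection error at most $\sigma$} if, for every $T\in\Nc$, the iterates converge strongly to some $\bar x\in\Fix(T)$ with $\nr{\bar x-\xd}\le\sigma\nr{\bar x-x^0}$.
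\end{itemize}
Every fixed point satisfies the last inequality with $\sigma=1$, and the classical Halpern iteration has $\sigma=0$. Let $\sigma^{\star}(C,\rho)$ be the infimum of those $\sigma$ for which one deterministic method has both guarantees. That method may depend on $C$ and $\rho$.

\lead{c}{Contributions}
Let $\rho\in(0,1)$. In (i) and (ii), $\Hil$ is infinite-dimensional and methods are deterministic.
\begin{itemize}
\item[(i)] If a method converges, even weakly, to $\xd$ for every $T\in\Nc$, then $\rho^{-k}\nr{x^k-\xs}\to\infty$ on some $\rho$-contraction (Theorem~\ref{th:1}). So the answer to our question is negative, even if the constant may depend on $T$.
\item[(ii)] A method with rate $(C,\rho)$ cannot have selection error below $1/(C+3\sqrt C+2)$ (Theorem~\ref{th:2}).
\item[(iii)] In any Hilbert space, and for any $C>1$, an adaptive rule for \eqref{HP} has selection error at most $1/(C-1)$ plus an arbitrarily small amount. It has rate $(C,\rho)$ simultaneously for all $\rho$ above an arbitrarily small floor. If $C$ is replaced by a sequence $C_k\uparrow\infty$, its selection error is zero (Theorem~\ref{th:3}).
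\end{itemize}
In infinite dimensions, (ii) and (iii) give
\begin{equation}\label{eq:main}
\frac{1}{C+3\sqrt C+2}\ \le\ \sigma^{\star}(C,\rho)\ \le\ \frac1{C-1}\qquad\text{for all } C>1,\ \rho\in(0,1).
\end{equation}
In particular, $C\sigma^{\star}(C,\rho)\to1$ as $C\to\infty$, uniformly in $\rho$.

\smallskip\noindent\textbf{\textit{Discussion.}}
First, these results show how far the distance bound of \cite{source} can be improved. Its constant, of order $(1-\rho)^{-3}$, can be lowered to any number above $1$, and strong convergence on all of $\Nc$ can be added. The Halpern limit cannot be added for any finite constant.
Second, the obstruction concerns the rate $\rho^k$ itself. It does not apply to slower linear rates, such as the one proved for the line-search method of \cite{source}.
Third, our algorithm serves to prove sharpness. It stores all past evaluations, its thresholds are far too conservative for floating-point use, and we claim no residual rate for it on $\Nc$.
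Finally, we do not treat randomized methods, and in finite dimensions we only give an example for schemes of the form \eqref{HP}.

\lead{d}{Related work}
Halpern \cite{halpern} showed that prescribed weights must satisfy $\sum_k\lambda_k=\infty$. The closest work to ours is by He, Xu, Dong, and Mei \cite{he}. They showed that adaptive weights can be summable and still give strong convergence, and that their rule may then miss $\xd$ \cite[Example~3.1]{he}. That example concerns one rule. We are not aware of an earlier lower bound that links the speed of an arbitrary method to the identity of its limit.

The factor $\rho^k$ is optimal in high dimensions; see \cite{nemirovski,jang}. Park and Ryu \cite{park} found the exact optimal residual for known $\rho$, and \cite{bravo} optimizes Halpern iterations in normed spaces. Diakonikolas \cite{diakonikolas} adapts to unknown contractivity up to constant factors in the number of evaluations. Shehu \cite{shehu} proves trade-offs between the speeds of prescribed schedules on contractions and on rotations, and also studies schedules concentrated on sparse scales. These works measure how fast some approximate fixed point is found, and do not ask which one.

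Our lower bounds use the resisting-oracle technique \cite{nemirovski,sikorski} and interpolation by Kirszbraun's theorem, as in \cite{ryu}. The new ingredient is an oracle that tracks a second possible fixed point (Lemma~\ref{le:step}). Our algorithm takes from \cite{park,source} the use of weights of order $\rho^{2k}$, and from \cite{source} the replacement of $\rho$ by observed difference quotients. Its analysis follows \cite{he} in separating summable from nonsummable weights, and \cite{wittmann} in the nonsummable case.

\lead{e}{Paper organization}
Section~\ref{sec:pre} collects the tools and gives the planar example. Sections~\ref{sec:1} and~\ref{sec:2} prove the lower bounds. Section~\ref{sec:3} develops the algorithm. Section~\ref{sec:ce} restates the obstruction for cocoercive equations.

\section{Background and Preliminary Results}\label{sec:pre}
We list the known results that we use, and then show the obstruction in its simplest form.

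\subsection{Notation and basic tools}
A $\rho$-contraction is a $\rho$-Lipschitz mapping of $\Hil$ with $\rho\in(0,1)$. For $T\in\Nc$, the set $\Fix(T)$ is closed and convex, and
\begin{equation}\label{eq:proj}
\ip{x^0-\xd,\bar x-\xd}\le0,\quad\text{or equivalently}\quad \nr{\xd-\bar x}^2\le\ip{x^0-\bar x,\xd-\bar x},\qquad \bar x\in\Fix(T).
\end{equation}
If $x^k-T(x^k)\to0$, then every weak cluster point of $\{x^k\}$ is a fixed point. See \cite{bauschke} for these facts. With $d:=\nr{x^0-\xd}$ and $\lambda_k\in[0,1]$, induction shows that the iterates of \eqref{HP} satisfy
\begin{equation}\label{eq:bdd}
\nr{x^k-\xd}\le d,\qquad \nr{x^0-T(x^k)}\le2d,\qquad \nr{x^k-T(x^{k-1})}\le2d\lambda_k.
\end{equation}

\begin{lemma}[\cite{kirszbraun,valentine}]\label{le:K}
A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.
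\end{lemma}

\begin{lemma}[\cite{xu}]\label{le:xu}
Let $s_k\ge0$ satisfy $s_k\le(1-\lambda_k)s_{k-1}+\lambda_k\zeta_k$, where $\lambda_k\in(0,1)$ and $\sum_k\lambda_k=\infty$. If $\limsup_k\zeta_k\le0$ or $\sum_k\lambda_k|\zeta_k|<\infty$, then $s_k\to0$.
\end{lemma}

\subsection{An example in the plane}
Let $\Hil=\R^2$, $x^0=(1,0)$, and $T(x)=(0,\rho\nr x)$. This is a $\rho$-contraction with fixed point $0$. Run \eqref{HP} with any deterministic rule that chooses $\lambda_k\in[0,1)$ from $T(x^0),\dots,T(x^{k-1})$. The numbers $\beta_k:=\rho^{-k}\nr{x^k}$ satisfy
\[
\beta_k^2=(\rho^{-k}\lambda_k)^2+(1-\lambda_k)^2\beta_{k-1}^2 .
\]
Suppose that they are bounded. Then $\sum_k\lambda_k<\infty$, so $\beta_k\ge\prod_{j\geq1}(1-\lambda_j)>0$. Summing the identity gives $\sum_k(\rho^{-k}\lambda_k)^2<\infty$. Hence $\lambda_k=o(\nr{x^k})$, and $(x^k-T(x^k))/\nr{x^k}\to(0,1-\rho)$.

For $w=(s,-s)$ with $s>0$, the quantity
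\[
\nr{x^k-w}^2-\nr{T(x^k)-w}^2=(1-\rho^2)\nr{x^k}^2-2\ip{x^k-T(x^k),w}
\]
is therefore positive beyond an index independent of $s$. It is positive for all $k$ once $s$ is small. By Lemma~\ref{le:K}, some nonexpansive mapping fixes $w$ and agrees with $T$ at every iterate. On this mapping the rule still converges to $0$, although $w$ is closer to $x^0$.

\section{Main Result 1: The Picard Rate Excludes the Halpern Limit}\label{sec:1}
A general method could detect the point $w$ above by a few extra queries. We now build an oracle against which any such search delays convergence. In this section and the next, $\Hil$ is infinite-dimensional, $\rho\in(0,1)$ is fixed, and $\gamma:=\sqrt{1-\rho^2}$.

\subsection{The derivation of the resisting oracle}
A \emph{record} is a set $\Dc$ of pairs $(y,t)\in\Hil\times\Hil$ such that $\nr{t-t'}\le\rho\nr{y-y'}$ for any two of its pairs. A mapping \emph{agrees} with $\Dc$ if it sends $y$ to $t$ for each pair. Given a center $c\in\Hil$ and a radius $a\ge0$, put
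\[
\delta_{c,a}(y,t):=\rho^2\nr{y-c}^2-\nr{t-c}^2-\gamma^2a^2 .
\]
We call $w\in\Hil$ \emph{admissible} for $(\Dc,c,a)$ if
\begin{equation}\label{eq:adm}
2\rho^2\ip{y-t,w}\le\delta_{c,a}(y,t)\qquad\text{for all }(y,t)\in\Dc .
\end{equation}
We call $(\Dc,c,a)$ a \emph{state} if $w=0$ is admissible. The next lemma explains these notions. The radius measures the uncertainty about the fixed point of a contraction, and an admissible vector describes a segment of fixed points that has not been excluded.

\begin{lemma}\label{le:real}
Let $(\Dc,c,a)$ be a state.
\begin{itemize}
\item[\rm(i)] Some $\rho$-contraction agrees with $\Dc$ and fixes $c$. The same holds with $c+a\xi$ in place of $c$, for any unit vector $\xi$ orthogonal to $c$ and to all points in $\Dc$.
\item[\rm(ii)] If $v\ne0$ is admissible, then some $T\in\Nc$ agrees with $\Dc$, fixes $c$, and satisfies
\[
\nr{\xd-c}\ge\min\big\{\nr v,\ \ip{x^0-c,v}/\nr v\big\}.
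\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For both choices of the point $p$, we have $\rho^2\nr{y-p}^2-\nr{t-p}^2\ge\delta_{c,a}(y,t)\ge0$ on $\Dc$. Apply Lemma~\ref{le:K} to $\Dc\cup\{(p,p)\}$.

(ii) Translate so that $c=0$, and let $u:=v/\nr v$. Define a mapping $\Psi$ with values in $\Hil\times\R$ by
\[
\Psi(y):=(t,0)\ \text{ for }(y,t)\in\Dc,\qquad \Psi(su):=(\rho^2su,\rho\gamma s)\ \text{ for }0\le s\le\nr v .
\]
It is $\rho$-Lipschitz on each of the two sets. The admissible vectors form a convex set containing $0$ and $v$, so
\[
\rho^2\nr{y-su}^2-\nr{\Psi(y)-\Psi(su)}^2=\rho^2\nr y^2-\nr t^2-2\rho^2\ip{y-t,su}\ge0 .
\]
Hence $\Psi$ is well defined and extends to a $\rho$-Lipschitz mapping on $\Hil$.

Let $M(x,\tau):=x+(\gamma/\rho)\tau u$, and write $x_\perp$ for the component of $x$ orthogonal to $u$. Since $1+\gamma^2/\rho^2=\rho^{-2}$, the Cauchy--Schwarz inequality gives
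\begin{equation}\label{eq:M}
\nr{M(x,\tau)}^2\le\rho^{-2}\nr{(x,\tau)}^2-(\rho^{-2}-1)\nr{x_\perp}^2 .
\end{equation}
Thus $T:=M\circ\Psi$ is nonexpansive. It agrees with $\Dc$ and fixes every point of the segment $[0,v]$.

If $T(z)=z$ and $\Psi(z)=(x,\tau)$, then $x_\perp=z_\perp$ and $\nr{\Psi(z)}\le\rho\nr z$. So \eqref{eq:M} forces $z_\perp=0$. Therefore $\Fix(T)$ is a closed interval of the line $\R u$ that contains $[0,v]$. It follows that $\xd=su$ with $s\ge\min\{\nr v,\ip{x^0,u}\}$.
\end{proof}

The following lemma is the main step. A query reduces the radius by at most the factor $\rho$. It can tilt the admissible vectors only to the extent that it falls short of this reduction.

\begin{lemma}\label{le:step}
Let $(\Dc,c,a)$ be a state with $a>0$. Let $V$ be a finite-dimensional subspace containing $c$, all points in $\Dc$, and a point $\hat y$. Then there are a unit vector $n\perp V$, an answer $\hat t\in V+\R n$, a state $(\Dc\cup\{(\hat y,\hat t)\},c',a')$, and a linear mapping $\Lambda:V\to\Hil$ such that:
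\begin{itemize}
\item[\rm(i)] $c'-c\in\R n$, $\ \nr{c'-c}^2=a^2-a'^2$, and $a'\ge\rho a$;
\item[\rm(ii)] $\Lambda w-w\in\R n$ and $\nr{\Lambda w}\le\frac{a'}{\rho a}\nr w$ for all $w\in V$;
\item[\rm(iii)] if $w\in V$ is admissible for the old state, then $\Lambda w$ is admissible for the new one.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a linear isometry $U:V\to V^\perp$ and a unit vector $e\perp V+UV$. For $w\in V$, let
\[
\Phi(w):=c+\rho^2w+\rho\gamma Uw+\gamma ae,\qquad F(y,t,w):=\rho^2\nr{y-c-w}^2-\nr{t-\Phi(w)}^2 .
\]
Then $\nr{\Phi(w)-\Phi(w')}=\rho\nr{w-w'}$. Expanding the squares gives
\begin{equation}\label{eq:F}
F(y,t,w)=\delta_{c,a}(y,t)-2\rho^2\ip{y-t,w}+2\rho\gamma\ip{t,Uw}+2\gamma a\ip{t,e}.
\end{equation}
For $(y,t)\in\Dc$ the last two terms vanish, so $F(y,t,w)\ge0$ whenever $w$ is admissible. Hence $\Dc$, together with the pairs $(c+w,\Phi(w))$ for all admissible $w\in V$, is a record. Extend it by Lemma~\ref{le:K}, and let $\hat t$ be the value at $\hat y$. Then $\Dc':=\Dc\cup\{(\hat y,\hat t)\}$ is a record, and $F(y,t,w)\ge0$ for all $(y,t)\in\Dc'$ and all admissible $w\in V$.

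Choose a unit vector $n\perp V$ with $\hat t\in V+\R n$. Put $s:=\ip{n,e}$ and
\[
c':=c+\gamma as\,n,\qquad a':=a\sqrt{1-\gamma^2s^2},\qquad \Lambda w:=w+\tfrac\gamma\rho\ip{n,Uw}\,n .
\]
Statement (i) is immediate. Since $Uw\perp e$, we have $\ip{n,Uw}^2\le(1-s^2)\nr w^2$. Statement (ii) follows, because $1+\gamma^2(1-s^2)/\rho^2=(1-\gamma^2s^2)/\rho^2$.

Finally, every $(y,t)\in\Dc'$ has $y\in V$ and $t\in V+\R n$. For such a pair,
\begin{align*}
\delta_{c',a'}(y,t)&=\delta_{c,a}(y,t)+2\gamma as\ip{t,n}+(\rho^2-1+\gamma^2)\gamma^2a^2s^2=\delta_{c,a}(y,t)+2\gamma a\ip{t,e},\\
2\rho^2\ip{y-t,\Lambda w}&=2\rho^2\ip{y-t,w}-2\rho\gamma\ip{t,Uw}.
\end{align*}
By \eqref{eq:F}, the first line minus the second equals $F(y,t,w)$. This proves (iii), and the case $w=0$ shows that $(\Dc',c',a')$ is a state.
\end{proof}

Suppose that the first $K$ queries of a method have been answered, and that they form a state $(\Dc,c,a)$ with $a>0$. Let $W$ be a finite-dimensional subspace containing $x^0$, $c$, and the points in $\Dc$. The \emph{play from this state} answers $y^k$, for $k=K,K+1,\dots$, by Lemma~\ref{le:step} with
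\[
V_k:=W+\spn\{x^j,y^j:j\le k\}+\spn\{n^j:K\le j<k\}.
\]
Here $n^j$ is the unit vector produced at step $j$. Denote the state after $k$ answers by $(\Dc_k,c^k,a_k)$, and the complete record by $\Dc_\infty$. By Lemma~\ref{le:step}(i), the \emph{delay}
\[
\omega_k:=\frac{a_k}{\rho^{k-K}a}
\]
is nondecreasing in $k$. Let $\Omega\in[1,\infty]$ be its limit.

\begin{lemma}\label{le:play}
If $\Omega<\infty$, then $c^k$ converges to a point $p$, and $(\Dc_\infty,p,0)$ is a state. Moreover, there is a linear mapping $\Lambda:W\to\Hil$ that sends vectors admissible for $(\Dc,c,a)$ to vectors admissible for $(\Dc_\infty,p,0)$, and
\begin{equation}\label{eq:play}
\nr w\le\nr{\Lambda w}\le\Omega\nr w,\qquad \ip{x^0-p,\Lambda w}\ge\ip{x^0-c,w}-a\nr{\Lambda w},\qquad w\in W.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $n^k$ are orthonormal and orthogonal to $W$. By Lemma~\ref{le:step}(i), $c^k\to p$ with $\nr{p-c}\le a$. Let $w^k\in V_k$ be the image of $w$ under the successive mappings of Lemma~\ref{le:step}. This sequence has orthogonal increments, and $\nr{w^k}\le\omega_k\nr w$. Hence it converges to a vector $\Lambda w$ with $\Lambda w-w\perp W$, which gives the norm bounds. Since $x^0-c\in W$, we have $\ip{x^0-p,\Lambda w}=\ip{x^0-c,w}-\ip{p-c,\Lambda w}$, which gives the last inequality. Admissibility follows by letting $k\to\infty$ in \eqref{eq:adm} for each fixed pair, and the case $w=0$ shows that the limit is a state.
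\end{proof}

\subsection{The impossibility theorem}
We now show that a method converging to $\xd$ must repeatedly accept large delays.

\begin{theorem}\label{th:1}
Let $\Hil$ be infinite-dimensional, and let a deterministic method converge weakly to $\xd$ for every $T\in\Nc$. Then, for every $\rho\in(0,1)$, there is a $\rho$-contraction $T$ on which
\[
\rho^{-k}\nr{x^k-\xs}\to\infty\qquad\text{and}\qquad\rho^{-k}\nr{x^k-T(x^k)}\to\infty .
\]
\end{theorem}

\begin{proof}
We answer the queries in rounds, which begin at times $0=K_0<K_1<\cdots$. The initial state is $(\emptyset,x^0,1)$.

Round $j$ begins with a \emph{reset}. Choose a unit vector $n$ orthogonal to all vectors used so far, including $x^0,\dots,x^{K_j}$, and replace $(c,a)$ by $(c+\frac a2n,\frac a2)$. This increases $\delta_{c,a}$ by $\gamma^2a^2/2$ on the record. Since the record is finite, all sufficiently short vectors become admissible. We then start the play from the new state, again written $(\Dc,c,a)$, with $W$ spanned by all vectors used so far. All moves of the center are mutually orthogonal and the first has length $1/2$, so $\nr{x^0-c}\ge1/2$.

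We claim that this play, if continued forever, has $\Omega a\ge\nr{x^0-c}$. Suppose not. Take an admissible $w=\alpha(x^0-c)$ with $\alpha>0$. By \eqref{eq:play},
\[
\ip{x^0-p,\Lambda w}\ge\alpha\nr{x^0-c}\big(\nr{x^0-c}-\Omega a\big)>0 .
\]
Lemma~\ref{le:real} now gives two mappings in $\Nc$ that agree with $\Dc_\infty$, one with $\xd=p$ and one with $\xd\ne p$. The method produces the same iterates on both, which contradicts the hypothesis.

Write $c^k$ and $a_k$ for the center and radius after $k$ answers, before any reset at time $k$. By the claim, we can end round $j$ at a time $K_{j+1}>K_j$ with $a_{K_{j+1}}\ge\frac14\rho^{K_{j+1}-K_j}$. Consequently,
\begin{equation}\label{eq:rad}
a_k\ge\tfrac18\rho^{k-K_j}\qquad\text{for }K_{j+1}<k\le K_{j+2}.
\end{equation}

The squared length of each move of the center is at most the corresponding decrease of $a^2$. Hence, over all rounds, the centers converge to a point $\xs$. The complete record forms a state with center $\xs$ and radius $0$. By Lemma~\ref{le:real}(i), some $\rho$-contraction $T$ agrees with all answers and fixes $\xs$.

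Given $k$, let $K\ge k$ be the first reset time not before $k$. All moves from time $k$ on are orthogonal to $x^k-c^k$. Counting them up to and including that reset, we obtain
\[
\nr{x^k-\xs}^2\ge(a_k^2-a_K^2)+\tfrac14a_K^2\ge\tfrac14a_k^2 .
\]
Together with \eqref{eq:rad} and $K_j\to\infty$, this proves the first limit. The second follows from $\nr{x^k-T(x^k)}\ge(1-\rho)\nr{x^k-\xs}$.
\end{proof}

\section{Main Result 2: A Lower Bound on the Selection Error}\label{sec:2}
For a quantitative bound, we need a state with a small radius in which a sizable multiple of $x^0-c$ is admissible. A reset loses too much for this purpose, so we answer the first queries differently.

\subsection{The derivation of the initial state}
We use a weighted shift in which only the first link is weakened.

\begin{lemma}\label{le:open}
Let $\theta\in(0,1)$ and $K\ge1$. The first $K$ queries of any deterministic method can be answered so that they form a state $(\Dc,c,a)$ with
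\[
a=\theta^2\rho^K,\qquad 1-\rho^{2K}\le\nr{x^0-c}^2\le1-a^2,
\]
for which $\alpha(x^0-c)$ is admissible whenever $0\le\alpha\le(1-\theta^2)\theta\rho^{K-1}$.
\end{lemma}

\begin{proof}
Let $b_0,\dots,b_K$ be the standard basis of $\R^{K+1}$, and write $\eta_0:=\ip{\eta,b_0}$. Define a linear mapping $Q$ on $\spn\{b_0,\dots,b_{K-1}\}$ and a vector $\phi$ by
\[
Qb_0:=\rho^2b_0+\theta\rho\gamma b_1,\qquad Qb_j:=\rho b_{j+1}\ \ (j\ge1),\qquad \phi:=b_0+\frac\gamma\theta\sum_{j=1}^K\rho^{-j}b_j .
\]
Direct computation gives
\begin{equation}\label{eq:Q}
\nr{Q\eta}^2=\rho^2\nr\eta^2-(1-\theta^2)\rho^2\gamma^2\eta_0^2,\qquad \ip{\phi,Q\eta}=\ip{\phi,\eta},\qquad \nr\phi^2=1+\frac{\rho^{-2K}-1}{\theta^2}.
\end{equation}
Let $A_k:=\{\eta\in\spn\{b_0,\dots,b_k\}:\ip{\phi,\eta}=1\}$. These are nested affine spaces with $\dim A_k=k$, $A_0=\{b_0\}$, and $QA_k\subset A_{k+1}$. The point $\eta^*$ of $A_K$ nearest to the origin is a multiple of $\phi$, and $h:=\nr{\eta^*}=1/\nr\phi$ lies in $[\theta\rho^K,\rho^K]$.

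We build an affine isometry $J:A_K\to\Hil$ during the run, starting from $J(b_0):=x^0$. When $y^k$ is queried, $J$ is known on $A_k$. Let $\eta^k\in A_k$ be such that $J(\eta^k)$ is the projection of $y^k$ onto $J(A_k)$. Extend $J$ to $A_{k+1}$ by sending the new normal direction to a direction orthogonal to $\spn(J(A_k)\cup\{y^0,\dots,y^k\})$. Answer $t^k:=J(Q\eta^k)$.

By construction, $J(\eta^k)$ is also the projection of $y^k$ onto $J(A_K)$. Hence $\nr{t^i-t^j}\le\rho\nr{\eta^i-\eta^j}\le\rho\nr{y^i-y^j}$, and the answers form a record.

Let $c:=J(\eta^*)$ and $a:=\theta^2\rho^K\le\theta h$. Then $\nr{x^0-c}^2=1-h^2$, which gives the stated bounds. We also have $\nr{y^k-c}^2\ge\nr{\eta^k}^2-h^2$ and $\nr{t^k-c}^2=\nr{Q\eta^k}^2-h^2$. So \eqref{eq:Q} yields
\[
\delta_{c,a}(y^k,t^k)\ge(1-\theta^2)\gamma^2\big(\rho^2(\eta_0^k)^2+h^2\big)\ge2(1-\theta^2)\gamma^2\rho h|\eta^k_0| .
\]
On the other hand, $\ip{y^k-t^k,x^0-c}=\ip{\eta^k-Q\eta^k,b_0-\eta^*}=\gamma^2\eta_0^k$. Thus $\alpha(x^0-c)$ is admissible for $0\le\alpha\le(1-\theta^2)h/\rho$, and this range contains the stated one.
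\end{proof}

\subsection{The lower bound}
The rate of a method bounds its delay, and the delay bounds how far an admissible vector can be tilted away from $x^0$.

\begin{theorem}\label{th:2}
Let $\Hil$ be infinite-dimensional, $\rho\in(0,1)$, and $C\ge1$. For every deterministic method with rate $(C,\rho)$, there is $T\in\Nc$ on which the iterates converge strongly to a fixed point $\bar x\ne x^0$ with
\[
\nr{\bar x-\xd}\ge\frac{\nr{\bar x-x^0}}{(\sqrt C+1)(\sqrt C+2)} .
\]
\end{theorem}

\begin{proof}
Put
\[
r:=\sqrt C,\qquad\theta^2:=\frac r{r+1},\qquad\tau:=\frac1{C(r+2)},\qquad\alpha:=(1-\theta^2)\theta\tau .
\]
Choose $K\ge1$ with $\rho^K\le\tau<\rho^{K-1}$, and answer the first $K$ queries by Lemma~\ref{le:open}. Let $f$ be a unit vector orthogonal to $x^0$, $c$, and the points in $\Dc$. Then $w_s:=\alpha(x^0-c)+sf$ is admissible for every $s\in\R$. Continue with the play from this state, taking $f\in W$.

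First, we bound the delay. Fix $k\ge K$, take a unit vector $\xi\perp V_k$, and let $p^k:=c^k+a_k\xi$. By Lemma~\ref{le:real}(i), $p^k$ is the fixed point of a $\rho$-contraction that agrees with the first $k$ answers. Moreover,
\[
\nr{x^0-p^k}^2=\nr{x^0-c^k}^2+a_k^2=\nr{x^0-c}^2+a^2\le1 .
\]
The rate of the method gives $a_k\le\nr{x^k-p^k}\le C\rho^k$. Hence $\Omega\le C/\theta^2$. Let $p$ and $\Lambda$ be given by Lemma~\ref{le:play}. The same identity shows that $0<\nr{x^0-p}\le1$.

Next, we choose the hidden segment. By \eqref{eq:play}, $\nr{\Lambda w_0}\le\alpha C/\theta^2$ and $\nr{\Lambda w_s}\ge|s|$. By continuity, there is $s$ such that $v:=\Lambda w_s$ satisfies
\[
\nr v=\frac{\alpha C}{\theta^2}\ge(1-\theta^2)\tau C=\frac1{(r+1)(r+2)} .
\]
Using \eqref{eq:play} again, together with $a\le\theta^2\tau$ and $\tau^2\le C\tau=1/(r+2)$, we get
\[
\frac{\ip{x^0-p,v}}{\nr v}\ge\frac{\alpha(1-\tau^2)}{\nr v}-a\ge\frac{\theta^2}C\big(1-\tau^2-C\tau\big)\ge\frac1{r(r+1)}\cdot\frac r{r+2}=\frac1{(r+1)(r+2)} .
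\]

Finally, some $\rho$-contraction agrees with $\Dc_\infty$ and fixes $p$, so $x^k\to p$. Lemma~\ref{le:real}(ii) provides $T\in\Nc$ that produces the same iterates, fixes $p$, and has $\nr{\xd-p}\ge1/((r+1)(r+2))$. Take $\bar x:=p$.
\end{proof}

\section{Main Result 3: A Parameter-Free Halpern Method with Controlled Limit}\label{sec:3}
We now show that Theorem~\ref{th:1} is sharp and that Theorem~\ref{th:2} is sharp as $C\to\infty$. In this section, $\Hil$ is any real Hilbert space and $T\in\Nc$.

\subsection{The derivation of the algorithm}
We first describe the idea informally. Suppose that Picard steps have reached relative distance $\rho^k$ from a fixed point. Take one step of \eqref{HP} with the larger weight $m\rho^k$, which we call a \emph{pulse}, and then resume Picard steps. These steps never increase the distance to any fixed point. If they bring the iterate back, then no fixed point lies in the direction of $x^0$, up to an angle of about $1/m$. The pulse multiplies the error bound by at most $1+m$. This suggests $C=1+m$ and $\sigma=1/m$.

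Since $\rho$ is unknown, we replace it by the largest difference quotient $q_k$ seen so far. Two difficulties arise. If $q_k^k$ does not tend to zero, the Picard steps may not converge, so we add a small background weight $\nu_k$. If $q_k$ rises after a pulse, the iterate may not come back. In that case the pulse also costs less than we had estimated, and we can afford another one.

\subsection{The full algorithm}
Fix $\eps\in(0,\frac1{100}]$ and a nondecreasing sequence $\{\mu_k\}_{k\ge1}$ of positive numbers. Write $k^+:=\lceil(1+\eps)k\rceil$, and call the integers $1,1^+,(1^+)^+,\dots$ \emph{checkpoints}.

\begin{algorithm}[ht]
\caption{(Parameter-Free Halpern Iteration with Pulses)}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Evaluate $T(x^{k-1})$.
\State Let $q_k$ be the maximum of $\eps$ and of $\frac{\nr{T(x^i)-T(x^j)}}{\nr{x^i-x^j}}$ over $i,j<k$ with $x^i\ne x^j$.
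\State Set $L_k:=k\ln(1/q_k)$, \ $m_k:=\min\{\mu_k,L_k\}$, \ and \ $\nu_k:=\eps q_k^{2k}/k$.
\State Declare $k$ a \emph{pulse} if it is a checkpoint and both of the following tests hold:
\[
\text{(T1)}\quad L_k\ge\eps^{-2}+\sum_{j<k}\lambda_j,\qquad\qquad\text{(T2)}\quad\sum_{j<k}\alpha_j(q_k^{-j}-1)\le\eps\sqrt{m_k}.
\]
\State Set $\alpha_k:=m_kq_k^k$ if $k$ is a pulse, and $\alpha_k:=0$ otherwise.
\State Set $\lambda_k:=\nu_k+\alpha_k$ and $x^k:=\lambda_kx^0+(1-\lambda_k)T(x^{k-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Iteration $k$ uses one evaluation of $T$ and $\mathcal O(k)$ vector operations. The inputs $\eps$ and $\mu_k$ select a point of the trade-off and do not depend on $T$. The sequence $q_k\in[\eps,1]$ is nondecreasing. Since $\alpha_k\le L_ke^{-L_k}$, we have $\lambda_k\in(0,1)$.

At a pulse, $10^4\le\eps^{-2}\le L_k\le k/\eps$. Also $L^4\le e^{\sqrt L/2}$ for $L\ge10^4$. Hence every pulse $k$ satisfies
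\begin{equation}\label{eq:P}
L_k^2e^{-\eps L_k/2}\le\eps^4\qquad\text{and}\qquad\eps k\le k^+-k\le2\eps k .
\end{equation}

\subsection{Convergence analysis}
For $q\in[q_k,1)$, call $p$ a \emph{$(k,q)$-target} if $\nr{T(x^j)-p}\le q\nr{x^j-p}$ for all $j<k$. A target always exists: by Lemma~\ref{le:K}, the first $k$ evaluations extend to a $q$-contraction, and its fixed point is one. Our first lemma bounds the distance to a target.

\begin{lemma}\label{le:B}
Let $p$ be a $(k,q)$-target, $R:=\nr{x^0-p}$, and $B_j:=1+\sum_{i=1}^j\lambda_i(q^{-i}-1)$.
\begin{itemize}
\item[\rm(i)] $\nr{x^j-p}\le\min\{1,B_jq^j\}R$ for all $j\le k$.
\item[\rm(ii)] $B_k\le(1+2\eps)(1+m_l)$, where $l$ is the last pulse up to $k$ (read $m_l=0$ if there is none).
\item[\rm(iii)] If $k$ is a pulse, then $B_{k-1}\le1+\eps+\eps\sqrt{m_k}\le L_k$. If in addition $q\le\sqrt{q_k}$, then $\nr{T(x^{k-1})-p}\le\eps^4R$.
\end{itemize}
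\end{lemma}

\begin{proof}
Statement (i) follows by induction from $B_{j-1}\ge1$ and
\begin{equation}\label{eq:rec}
\nr{x^j-p}\le\lambda_jR+(1-\lambda_j)q\nr{x^{j-1}-p}.
\end{equation}
The background weights contribute at most $\eps\sum_{i\ge1}(q^i-q^{2i})/i=\eps\ln(1+q)\le\eps$ to $B_k$. Since $q\ge q_l$, test (T2) shows that the pulses before $l$ contribute at most $\eps\sqrt{m_l}$. The pulse $l$ contributes at most $m_l$. This gives (ii) and the first part of (iii). For the second part, (i) and \eqref{eq:P} give $\nr{T(x^{k-1})-p}\le L_ke^{-L_k/2}R\le\eps^4R$.
\end{proof}

The next lemma shows that a rise of $q_k$ pays for a new pulse.

\begin{lemma}\label{le:arm}
Let $k$ be a pulse and $j>k$, with no pulse strictly between them. If $q_j\ge q_k^{1-2\eps}$, then {\rm(T2)} holds at $j$.
\end{lemma}

\begin{proof}
Write $L:=L_k$, $m:=m_k$, and $q_j=q_k^\theta$ with $0\le\theta\le1-2\eps$. Then $m_j\ge\theta m$. By convexity, $q_k^{-\theta i}-1\le\theta(q_k^{-i}-1)$ and $e^{\theta L}-1\le\theta Le^{\theta L}$. Using (T2) at $k$, the bound $m\le L$, and \eqref{eq:P}, we obtain
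\[
\sum_{i<j}\alpha_i(q_j^{-i}-1)\le\theta\eps\sqrt m+\theta mLe^{-2\eps L}\le\theta(1+\eps)\eps\sqrt m\le\eps\sqrt{\theta m}.
\]
The last step uses $\sqrt\theta\le1-\eps$.
\end{proof}

Call a pulse $k$ \emph{settled} if $q_{k^+}<q_k^{1-2\eps}$. After a settled pulse the iterate comes back, and this locates the fixed points. Define
\[
\kappa:=\eps^{-4\eps}\in(1,1.21),\qquad\Gamma(m):=\kappa(1+8\eps)\frac{1+3\eps\sqrt m}m .
\]
The function $\Gamma$ decreases to $\Gamma(\infty):=0$.

\begin{lemma}\label{le:cert}
Let $k$ be a settled pulse and $z:=T(x^{k-1})$. Then every $w\in\Fix(T)$ satisfies
\begin{equation}\label{eq:cert}
\ip{x^0-z,w-z}\le\Gamma(m_k)\nr{x^0-z}\nr{w-z}+\tfrac12\alpha_k\nr{x^0-z}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ from $q_k$, $L_k$, and $m_k$. Put $N:=k^+$, $\bar q:=q^{1-2\eps}$, $\chi:=q^k=e^{-L}$, and $b:=1+\eps+\eps\sqrt m$. Let $p$ be a $(k,q)$-target, and let $p'$ be an $(N,\bar q)$-target, which is also a $(k,\bar q)$-target. By Lemma~\ref{le:B}(iii), both $\nr{x^0-p}$ and $\nr{x^0-p'}$ are at most $M:=\nr{x^0-z}/(1-\eps^4)$.

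First, we bound $D:=\nr{z-p'}$. Let $i$ be the least positive integer with $q^i\le\eps$. Then $i\le k$ and $q^i\ge\eps^2$, so $\bar q^{\,l}\le\kappa q^l$ for $0\le l\le i$. For $j>k-i$ we have $q^j\le\chi/\eps^2\le\frac12$, and hence $q^{-j}\le2(q^{-j}-1)$. Lemma~\ref{le:B} therefore gives
\[
\sum_{j=k-i+1}^{k-1}\lambda_jq^{k-j}\le2(b-1)\chi,\qquad\nr{x^{k-i}-p}\le bq^{k-i}M,\qquad\nr{p-p'}\le b\chi M+D .
\]
Unrolling \eqref{eq:rec} for $p'$ from index $k-i$, we find
\[
D\le\bar q^{\,i}\nr{x^{k-i}-p'}+M\sum_{j=k-i+1}^{k-1}\lambda_j\bar q^{\,k-j}\le\kappa(3b-2+\eps b)\chi M+\kappa\eps D .
\]
Now $3b-2+\eps b\le(1+5\eps)(1+3\eps\sqrt m)$ and $(1+5\eps)/(1-\kappa\eps)\le1+7\eps$. Thus
\begin{equation}\label{eq:D}
D\le\kappa(1+7\eps)(1+3\eps\sqrt m)\chi M\le L\chi M .
\end{equation}

Next, we show that $z':=T(x^{N-1})$ is close to $p'$. There is no pulse strictly between $k$ and $N$. By \eqref{eq:P}, \eqref{eq:D}, and $\bar q^{\,2}\le q$,
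\[
\sum_{j=k}^{N-1}\nu_j\le2\eps^2\chi,\qquad\nr{x^k-p'}\le\lambda_kM+D\le L^2\chi M,\qquad\bar q^{\,N-k}\le e^{-\eps L/2}.
\]
Unrolling \eqref{eq:rec} from index $k$ gives $\nr{z'-p'}\le(\eps^4+2\eps^2)\chi M\le3\eps^2\chi M$.

Finally, let $y:=z+\alpha_k(x^0-z)$. Lemma~\ref{le:B}(i) for $p'$ gives $\nr{x^0-T(x^{j-1})}\le2M$ for $j\le N$. Hence $\nr{x^k-y}\le2M\nu_k$, and $\nr{x^j-T(x^{j-1})}\le2M\nu_j$ for $k<j<N$. Since $T$ does not increase distances to $w$, it follows that $\nr{z'-w}\le\nr{y-w}+4\eps^2\chi M$. Therefore
\[
\nr{z-w}-\nr{y-w}\le D+7\eps^2\chi M\le\alpha_k\Gamma(m)\nr{x^0-z},
\]
where we used \eqref{eq:D}, $\alpha_k=m\chi$, and $(1+7\eps+7\eps^2)/(1-\eps^4)\le1+8\eps$. Combining this with
\[
2\alpha_k\ip{x^0-z,w-z}-\alpha_k^2\nr{x^0-z}^2=\nr{z-w}^2-\nr{y-w}^2\le2\nr{z-w}\big(\nr{z-w}-\nr{y-w}\big)
\]
proves \eqref{eq:cert}.
\end{proof}

\begin{theorem}\label{th:3}
Let $\Hil$ be a real Hilbert space, $\eps\in(0,\frac1{100}]$, and $0<\mu_1\le\mu_2\le\cdots$. Algorithm~\ref{alg} has the following properties.
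\begin{itemize}
\item[\rm(i)] On every $\rho$-contraction with $\eps\le\rho<1$, and for all $k\ge1$,
\[
\nr{x^k-\xs}\le(1+2\eps)(1+\mu_k)\rho^k\nr{x^0-\xs}.
\]
\item[\rm(ii)] Its selection error is at most $\Gamma(\min\{\mu_1,\eps^{-2}\})+\eps$. This bound tends to $1/\mu_1$ as $\eps\to0$.
\item[\rm(iii)] If $\mu_k\to\infty$, then $x^k\to\xd$ strongly for every $T\in\Nc$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i), we have $q_k\le\rho$, and $\xs$ is a $(k,\rho)$-target for every $k$. So (i) follows from Lemma~\ref{le:B}. For (ii) and (iii), let $T\in\Nc$ and distinguish two cases.

\smallskip\noindent\textit{Case 1: $\sum_k\lambda_k=\infty$.}
We show that $x^k\to\xd$. Since $q_{k+1}\ge q_k$ and $s^k(1-s)\le1/k$ on $[0,1]$, we have $\nu_k-\nu_{k+1}\le2\eps/k^2$. As $\{\nu_k\}$ is bounded, it follows that $\sum_k|\nu_{k+1}-\nu_k|<\infty$. By \eqref{HP} and \eqref{eq:bdd}, the steps $g_k:=\nr{x^k-x^{k-1}}$ satisfy
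\begin{equation}\label{eq:g}
g_{k+1}\le(1-\lambda_{k+1})g_k+2d|\lambda_{k+1}-\lambda_k| .
\end{equation}
If there are finitely many pulses, Lemma~\ref{le:xu} gives $g_k\to0$.

If there are infinitely many, then (T1) shows that $L_k\to\infty$ along the pulses. At a pulse $k$, take a $(k,q_k)$-target $p$. Lemma~\ref{le:B}(iii) and \eqref{eq:bdd} give $\nr{x^0-p}\le4d$. Lemma~\ref{le:B} then gives $g_k\le4d(2+1/\eps)L_ke^{-L_k}$. By \eqref{eq:g}, every later index $j$ before the next pulse satisfies
\[
g_j\le g_k+2d\alpha_k+2d\sum_{l\ge k}|\nu_{l+1}-\nu_l| .
\]
So again $g_k\to0$.

In both situations $\lambda_k\to0$, and hence $x^k-T(x^k)\to0$. All weak cluster points are then fixed points, and \eqref{eq:proj} gives $\limsup_k\ip{x^0-\xd,x^k-\xd}\le0$. We conclude by applying Lemma~\ref{le:xu} to
\[
\nr{x^k-\xd}^2\le(1-\lambda_k)\nr{x^{k-1}-\xd}^2+2\lambda_k\ip{x^0-\xd,x^k-\xd}.
\]

\smallskip\noindent\textit{Case 2: $\sum_k\lambda_k<\infty$.}
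Since $\sum_{j=k}^{2k-1}\nu_j\ge\frac\eps2e^{-4L_k}$, we have $L_k\to\infty$. In particular, (T1) holds for all large $k$.

We first prove strong convergence. Let $D_n$ be the diameter of $\{x^n,\dots,x^{2n}\}$, and let $E_n:=2d\sum_{j=n+1}^{4n}\lambda_j$. For large $n$ we have $q_{4n}^n\le\frac15$. By \eqref{eq:bdd}, a $(4n,q_{4n})$-target $p$ then satisfies
\[
\nr{x^j-p}\le\tfrac15\nr{x^n-p}+E_n\qquad\text{for }2n\le j\le4n .
\]
The case $j=2n$ gives $\nr{x^n-p}\le\frac54(D_n+E_n)$. Hence $D_{2n}\le\frac12D_n+\frac52E_n$. Since $\sum_lE_{2^l}<\infty$, we get $\sum_lD_{2^l}<\infty$. So $x^k$ converges strongly to a point $\bar x$, which is a fixed point by \eqref{eq:bdd}. Put $R:=\nr{x^0-\bar x}$ and $\Delta:=\nr{\xd-\bar x}$, and note that $\Delta\le R$ by \eqref{eq:proj}.

Suppose that there are infinitely many pulses. If $k$ is a large unsettled pulse, then $k^+$ is a pulse by Lemma~\ref{le:arm}, and $L_{k^+}\le(1+2\eps)(1-2\eps)L_k<L_k$. Since $L_k\to\infty$, such a chain must end at a settled pulse. Hence there are infinitely many settled pulses. Along them, $z\to\bar x$, $\alpha_k\to0$, and $m_k\to\mu_\infty:=\sup_k\mu_k$. Taking $w=\xd$ in \eqref{eq:cert} and using \eqref{eq:proj}, we obtain $\Delta^2\le\Gamma(\mu_\infty)R\Delta$. This gives the conclusions of (ii) and (iii).

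Suppose now that there are finitely many pulses. Then (T2) fails at all large checkpoints. So there is at least one pulse. Moreover $\mu_\infty<\infty$, because the left side of (T2) is bounded and $L_k\to\infty$. Thus only (ii) remains to be proved.

Let $k$ be the last pulse and $\bar q:=q_k^{1-2\eps}$. By Lemma~\ref{le:arm} and monotonicity, $q_j<\bar q$ for all $j$, so $k$ is settled. Letting $j\to\infty$ in $\nr{T(x^i)-T(x^j)}\le\bar q\nr{x^i-x^j}$ shows that $\bar x$ is a $(k,\bar q)$-target. Hence $\nr{z-\bar x}\le\eps^4R$ by Lemma~\ref{le:B}(iii). Also $\alpha_k\le\eps^4$ by \eqref{eq:P}.

If $\Gamma(m_k)\le1$, replacing $z$ by $\bar x$ in \eqref{eq:cert} with $w=\xd$ and using \eqref{eq:proj} gives
\[
\Delta^2\le\Gamma(m_k)R\Delta+7\eps^4R^2,\qquad\text{so}\qquad\Delta\le(\Gamma(m_k)+\eps)R .
\]
If $\Gamma(m_k)>1$, the last inequality is trivial. Since $m_k\ge\min\{\mu_1,\eps^{-2}\}$, this proves (ii).
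\end{proof}

\begin{corollary}\label{co:main}
Let $\Hil$ be infinite-dimensional and $\rho\in(0,1)$.
\begin{itemize}
\item[\rm(i)] The bounds \eqref{eq:main} hold for every $C>1$.
\item[\rm(ii)] Let $1<C_1\le C_2\le\cdots$. There is a deterministic method that converges to $\xd$ for every $T\in\Nc$ and satisfies $\nr{x^k-\xs}\le C_k\rho^k\nr{x^0-\xs}$ for all $k\geq1$ on every $\rho$-contraction if and only if $C_k\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bound in (i) is Theorem~\ref{th:2}, and necessity in (ii) follows from Theorem~\ref{th:1}. For the converse statements, apply Theorem~\ref{th:3} with $\mu_k:=C_k/(1+2\eps)-1$ and a small $\eps\le\rho$. For (i), take $C_k\equiv C$ and let $\eps\to0$.
\end{proof}

\section{Application to Cocoercive Equations}\label{sec:ce}
Consider the equation $G(x)=0$, where $G:\Hil\to\Hil$ is $\beta$-cocoercive for a known $\beta>0$. Evaluating $G$ is the same as evaluating $T:=\mathbb I-2\beta G$. For $0\le\mu<1/(4\beta)$, expanding the square shows that $T$ is $\sqrt{1-4\beta\mu}$-Lipschitz exactly when
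\begin{equation}\label{eq:ce}
\ip{G(x)-G(y),x-y}\ge\beta\nr{G(x)-G(y)}^2+\mu\nr{x-y}^2\qquad\text{for all }x,y\in\Hil .
\end{equation}
The case $\mu=0$ is cocoercivity. For $x^0=0$, the point $\xd$ is the zero of minimum norm, which is the solution selected by Tikhonov regularization. Theorem~\ref{th:1} therefore takes the following form.

\begin{corollary}
Let $\Hil$ be infinite-dimensional and $x^0=0$. Suppose that a deterministic method based on evaluations of $G$ converges weakly to the minimum-norm zero of every $\beta$-cocoercive $G$ that has a zero. Then, for every $\mu\in(0,1/(4\beta))$, there is an operator $G$ satisfying \eqref{eq:ce}, with zero $\xs$, on which $(1-4\beta\mu)^{-k/2}\nr{x^k-\xs}\to\infty$.
\end{corollary}

Theorems~\ref{th:2} and~\ref{th:3} carry over by the same substitution.

\end{document}
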